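# Sharp stability and a posteriori error estimates for the Oseen equations without reaction in channels with no-slip walls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Oseen equations with viscosity $\varepsilon$, no reaction term, and a convection field $c$ that vanishes linearly on the walls of a channel. For smooth planar flows whose streamlines run from the inlet to the outlet and cross both at right angles, we prove that the $L^2$ norm of the solution operator has the exact order $\varepsilon^{-1/3}$; the energy estimate gives $\varepsilon^{-1}$. No smallness, symmetry or spectral condition is imposed. We also prove that convection provides the stability of a reaction coefficient $|c|+\varepsilon^{1/3}$, up to a factor $|\log\varepsilon|^2$ that cannot be improved in this class. Both results hold, without the logarithm, in straight and moderately distorted three-dimensional ducts. For an optimal control problem governed by these flows, we obtain residual estimators for the state and adjoint equations that are reliable up to the same logarithm. They are locally efficient, uniformly in $\varepsilon$, where the mesh resolves the wall layer. The resulting bound for the control error loses at most $\varepsilon^{-1/6}|\log\varepsilon|$.

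## 1. Introduction

The subject of this work is the dependence on the viscosity of a posteriori error bounds in flow control. Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded domain. Given $f,y_\Omega\in L^2(\Omega)^d$ and $\vartheta>0$, we minimize
$$\tfrac12\|y-y_\Omega\|_{L^2(\Omega)}^2+\tfrac\vartheta2\|u\|_{L^2(\Omega)}^2\tag{1.1}$$
subject to the Oseen equations
$$-\varepsilon\Delta y+(c\cdot\nabla)y+\nabla p=f+u,\quad \nabla\cdot y=0\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,\tag{1.2}$$
and the componentwise constraints
$$u_a\le u\le u_b\quad\text{a.e. in }\Omega.\tag{1.3}$$
Here $c$ is solenoidal, $0<\varepsilon\le1$, and $u_a<u_b$ are constant vectors.

Allendes, Otárola and Rankin [3] derived error estimators for this problem, allowing an additional reaction term $\kappa y$ in (1.2). Their constants rest on the energy bound $\Lambda_\varepsilon\lesssim\min\{\varepsilon^{-1},\kappa^{-1}\}$ for the $L^2$ norm $\Lambda_\varepsilon$ of the solution operator. If $\kappa=0$, their bound for the control error contains the factor $\varepsilon^{-2}$. A positive reaction is also assumed in the inviscid theory of [5]. However, a Picard step for the stationary Navier–Stokes equations has $\kappa=0$, and its convection field vanishes on the walls.

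For scalar equations, a missing reaction can be compensated by testing with $\varphi y$, where $c\cdot\nabla\varphi\le-1$; see [4, 7]. Two difficulties arise for (1.2). First, no such smooth $\varphi$ exists when $c$ vanishes on a wall. Second, $\varphi y$ is not solenoidal, and the pressure can carry energy upstream. For the linearized Euler equations, through-flows are indeed known to support undamped modes [8]. The scale $\varepsilon^{1/3}$ is that of Lévêque's thermal layer. It also governs the resolvent estimates of [6] for the Navier–Stokes equations linearized at Couette flow, which use a Fourier transform along a straight periodic channel. We are not aware of a sharp bound for (1.2) in curved channels with an inlet and an outlet.

We treat two classes of flows, defined in section 2.2. The first consists of smooth planar channel flows of arbitrary shape, with nonzero wall shear and with normal inflow and outflow. The second consists of moderately distorted duct flows with nonzero wall shear. For both classes, Theorem 3.1 shows that
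$$\Lambda_\varepsilon\simeq\varepsilon^{-1/3}.$$
It also shows that, with $m=|c|+\varepsilon^{1/3}$, the solution of (1.2) with $u=0$ satisfies
$$\sqrt\varepsilon\|\nabla y\|_{L^2}+\|m^{1/2}y\|_{L^2}\lesssim(1+|\log\varepsilon|)^2\,\|m^{-1/2}f\|_{L^2}.$$

The planar result needs no spectral hypothesis, for the following reason. The inviscid problem may have nonzero solutions that vanish at both the inlet and the outlet; we call them standing modes. We prove, by unique continuation, that every standing mode has a nonzero normal velocity on the wall. At positive viscosity, this flux must return through a thin wall layer, which dissipates energy at the rate $|\log\varepsilon|^{-2}$. That is enough to preserve the order $\varepsilon^{-1/3}$.

Separation and recirculation are not covered, and the constants in the planar case are not explicit. Since (1.2) does not contain $(y\cdot\nabla)c$, we make no claim about hydrodynamic stability.

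Section 2 fixes the notation and the flows. Section 3 states the stability theorem and proves it for ducts. Section 4, the main part of the work, treats planar channels. Sections 5 and 6 contain the discretization and its a posteriori analysis. Section 7 shows that the squared logarithm is attained.

## 2. Preliminaries

### 2.1. Notation

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2$. We set $V=H^1_0(\Omega)^d$ and $V_0=\{v\in V:\nabla\cdot v=0\}$, and define
$$\delta=\varepsilon^{1/3},\qquad \ell=1+|\log\varepsilon|,\qquad m=|c|+\delta,\qquad |||v|||^2=\varepsilon\|\nabla v\|^2+\|m^{1/2}v\|^2 .$$
The dual norm on $V'$ is $|||\cdot|||_*$.

The constants hidden in $\lesssim$ and $\simeq$ may depend on $\Omega$ and $c$. In sections 5 and 6 they may also depend on $\vartheta$, the shape regularity and the discretization method. They never depend on $\varepsilon$ or the mesh size.

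### 2.2. Wall-bounded flows

Let $\omega\subset\mathbb R^{d-1}$ be a bounded Lipschitz domain, and let $R=(0,L)\times\omega$ have points $(s,t)$. Let $X\in C^\infty(\bar R;\mathbb R^d)$ be injective on $R$, with $\det DX\ne0$ on $\bar R$. We set $\Omega=X(R)$ and identify functions on $\Omega$ with their pullbacks to $R$.

Let $E=DX/|\det DX|$. The Piola map $Y\mapsto EY$ is an isomorphism from $H_0^1(R)^d$ onto $V$, and $|\det DX|\,\nabla\cdot(EY)=\operatorname{div}_{(s,t)}Y$. We consider the solenoidal fields
$$c=U(t)Ee_1,\qquad U\text{ Lipschitz},\qquad U\simeq\operatorname{dist}(\cdot,\partial\omega).\tag{2.1}$$
The streamlines are the curves $t=\text{const}$. They run from the inlet $s=0$ to the outlet $s=L$, and $c$ vanishes linearly on the wall. A change of variables gives
$$((c\cdot\nabla)y,v)=\int_RU\,y_s\cdot v .\tag{2.2}$$
We write $\|v\|_U^2=\int_RU|v|^2$. Throughout, one of the following assumptions holds.

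**Assumption 1** (planar channel). We have $R=(0,1)^2$, $U\in C^\infty[0,1]$ and $X_s\cdot X_t=0$.

**Assumption 2** (duct). We have $\|E^TE-I\|_{L^\infty}+L\|E^TE_s\|_{L^\infty}\le\frac12$, where matrices carry the spectral norm.

In Assumption 1 the coordinate lines are the streamlines and their orthogonal trajectories, so the flow crosses the inlet and the outlet at right angles. The curvature and the variation of the width are unrestricted. Examples are plane Poiseuille flow, pressure-driven flow in a circular bend, and Jeffery–Hamel flows without backflow and with nonzero wall shear. Assumption 2 holds in every straight duct, where $X$ is the identity.

### 2.3. Inequalities

Hardy's inequality on $\omega$ yields
$$\int_{R\cap\{U\le r\}}|v|^2\lesssim r^2\|\nabla v\|^2\qquad\forall v\in V,\ r>0 .\tag{2.3}$$
Taking $r=\delta$, we obtain
$$|||v|||^2\simeq\varepsilon\|\nabla v\|^2+\|v\|_U^2\qquad\forall v\in V.\tag{2.4}$$
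The inf–sup condition on $R$ and the Piola map show that every $\phi\in L^2(\Omega)$ with zero mean can be written as
$$\phi=\nabla\cdot z,\qquad z\in V,\qquad\|\nabla z\|\lesssim\|\phi\|.\tag{2.5}$$

## 3. The control to state map

For $f\in V'$, let $y=Sf\in V_0$ solve
$$\varepsilon(\nabla y,\nabla v)+((c\cdot\nabla)y,v)=\langle f,v\rangle\qquad\forall v\in V_0 .$$
We define
$$\Lambda_\varepsilon=\sup_{f\in L^2\setminus\{0\}}\frac{\|Sf\|}{\|f\|},\qquad M_\varepsilon=1+\sup_{f\in V'\setminus\{0\}}\frac{|||Sf|||}{|||f|||_*}.$$
The adjoint $S^*$ is the solution operator for $-c$, and it has the same constants.

**Theorem 3.1 (sharp stability).** *If Assumption 1 or 2 holds, then, for $0<\varepsilon\le1$,*
$$\Lambda_\varepsilon\simeq\varepsilon^{-1/3},\qquad M_\varepsilon\lesssim\ell^2,\tag{3.1}$$
*and*
$$\|Sf\|+\|S^*f\|\lesssim M_\varepsilon^{1/2}\varepsilon^{-1/6}|||f|||_*\qquad\forall f\in V'.\tag{3.2}$$
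*Under Assumption 2, $M_\varepsilon\lesssim1$. Under Assumption 1, $M_\varepsilon\lesssim1$ if and only if the space $\mathcal N$ of standing modes, defined in section 4.2, is trivial.*

The proof uses the following norm on $V_0$, which is the same for $c$ and $-c$:
$$\sigma(y)=\sqrt\varepsilon\|\nabla y\|+\sup_{v\in V_0\setminus\{0\}}\frac{((c\cdot\nabla)y,v)}{|||v|||}.$$

**Proposition 3.2 (key inequalities).** *If Assumption 1 or 2 holds, then*
$$|||y|||\lesssim\ell\,\sigma(y)\quad\text{and}\quad\delta^{1/2}\|y\|\lesssim\sigma(y)\qquad\forall y\in V_0.\tag{3.3}$$
*The factor $\ell$ can be omitted under Assumption 2, and under Assumption 1 if $\mathcal N=\{0\}$.*

Poincaré's inequality gives $|||y|||\lesssim\varepsilon^{-1/2}\sigma(y)$. It therefore suffices to consider small $\varepsilon$ in all proofs.

*Proof of Theorem 3.1, given Proposition 3.2.* We proceed in two steps.

*Step 1: upper bounds.* If $y=Sf$, then $\varepsilon\|\nabla y\|^2=\langle f,y\rangle$ and $\sigma(y)\le2\sqrt\varepsilon\|\nabla y\|+|||f|||_*$. Thus
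$$\sigma(y)^2\le8\langle f,y\rangle+2|||f|||_*^2\le8M_\varepsilon|||f|||_*^2 .\tag{3.4}$$
The same holds for $S^*$, so (3.2) follows from the second inequality in (3.3).

If $|||y|||\le A\sigma(y)$ with $A\ge1$, the first inequality in (3.4) gives $\sigma(y)\lesssim A|||f|||_*$. Hence $M_\varepsilon\lesssim A^2$, which proves the upper bounds for $M_\varepsilon$.

If $f\in L^2$, then $|||f|||_*\le\delta^{-1/2}\|f\|$ and $\langle f,y\rangle\lesssim\delta^{-1/2}\|f\|\sigma(y)$. Consequently $\sigma(y)\lesssim\delta^{-1/2}\|f\|$ and $\|y\|\lesssim\delta^{-1}\|f\|$.

*Step 2: lower bounds.* Take $t_\delta\in\omega$ at distance $\delta$ from $\partial\omega$. Fix nonzero smooth functions $\eta$ and $\phi_0$, compactly supported in $(0,L)$ and in the unit ball, respectively. Set
$$\phi(t)=\delta\phi_0((t-t_\delta)/\delta),\qquad y=E\big(\eta\,\partial_{t_1}\phi\,e_1-\eta'\phi\,e_2\big)\in V_0 .$$
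Then $\|y\|^2\simeq\delta^{d-1}\simeq|\operatorname{supp}y|$. On the support we have $U\lesssim\delta$, $|y_s|\lesssim1$ and $|D^2y|\lesssim\delta^{-2}$. Hence $f=-\varepsilon\Delta y+(c\cdot\nabla)y$ satisfies $\|f\|\lesssim\delta\|y\|$, and so $\Lambda_\varepsilon\gtrsim\delta^{-1}$.

The unboundedness of $M_\varepsilon$ when $\mathcal N\ne\{0\}$ is shown in Corollary 4.5. ∎

The field of Step 2 also satisfies $|||f|||_*\lesssim\delta^{1/2}\|y\|$. The power $\varepsilon^{-1/6}$ in (3.2) is therefore optimal.

**Remark 3.3 (reaction).** If $\kappa y$ with $\kappa\ge0$ is added to (1.2), then $y=S(f-\kappa y)$ and $\kappa\|y\|\le\|f\|$. Together with Step 2, this shows that the solution operator has $L^2$ norm $\simeq(\kappa+\varepsilon^{1/3})^{-1}$, uniformly in $\kappa$.

*Proof of Proposition 3.2 under Assumption 2.* Write $y=EY$, where $Y=(Y_1,Y')$ is solenoidal. Equip $H^1_0(\omega)^{d-1}$ with the inner product
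$$e(A,B)=\int_\omega\big(UA\cdot B+\varepsilon\nabla_tA:\nabla_tB\big).$$
Let $\mathcal P$ be the $e$-orthogonal projection whose kernel consists of the solenoidal fields on $\omega$. Define
$$z(s)=\Big(0,-\int_0^s\mathcal PY'\Big),\qquad J^2=\int_0^Le(\mathcal PY',\mathcal PY')\,ds .$$

Since $\operatorname{div}_t\mathcal PY'=-\partial_sY_1$, we have $\operatorname{div}z=Y_1$. Since $\int_0^LY'$ is solenoidal on $\omega$, we have $z(L)=0$. Thus $v=E(z-sY)$ belongs to $V_0$. Moreover,
$$\|z_s\|_U\le J,\qquad\|z\|_U\le LJ,\qquad\sqrt\varepsilon\|\nabla z\|\lesssim J\lesssim|||y|||,$$
where we used Poincaré's inequality on $\omega$ for $z_s$. By (2.4), $|||v|||\lesssim|||y|||$.

The orthogonality of $\mathcal P$ gives
$$-\int_RUY\cdot z_s=J^2-\varepsilon\int_R\nabla_tY':\nabla_t\mathcal PY'\ge J^2-C\sigma(y)J .$$
We now use (2.2), integrate by parts in $s$, and apply Assumption 2:
$$\begin{aligned}((c\cdot\nabla)y,v)&=\tfrac12\|EY\|_U^2-\int_RU\,EY\cdot(Ez_s+E_sz)\\&\ge\tfrac14\|Y\|_U^2+J^2-\tfrac12\|Y\|_UJ-C\sigma(y)J\ \ge\ \tfrac18\|Y\|_U^2-C\sigma(y)J .\end{aligned}$$
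Hence $\|y\|_U^2\lesssim\sigma(y)|||y|||$, and (2.4) yields $\delta^{1/2}\|y\|\le|||y|||\lesssim\sigma(y)$. ∎

## 4. Planar channels

In this section Assumption 1 holds. Unless stated otherwise, integrals and norms are taken over $R$.

### 4.1. Stream functions

Set $h_1=|X_s|$, $h_2=|X_t|$, $\tau=X_s/h_1$ and $\nu=X_t/h_2$. Then $\tau_s=k\nu$ and $\nu_s=-k\tau$ for a smooth function $k$. The Piola transform of $(\chi_t,-\chi_s)$ is
$$v[\chi]=\frac{\chi_t}{h_2}\,\tau-\frac{\chi_s}{h_1}\,\nu .$$
The map $\chi\mapsto v[\chi]$ is an isomorphism from $H_0^2(R)$ onto $V_0$, and
$$|||v[\chi]|||^2\simeq\varepsilon\|D^2\chi\|^2+\|\nabla\chi\|_U^2 .\tag{4.1}$$

Let $L^2_U$ and $H^j_U$ be the Lebesgue and Sobolev spaces with weight $U$. Hardy's inequality gives $\|\chi\|\lesssim\|\chi\|_{H^1_U}$. Together with Rellich's theorem away from the walls, this shows that $H_U^1$ is compactly embedded in $L^2_U$. We set
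$$Z=\{\chi\in H_U^1:\ \chi=0\text{ for }s=0,1\},\qquad Z_1=\{\chi\in Z:\ \chi_s\in H^1_U\}.$$
On $Z$ we have $\|\chi\|_U\le\|\chi_s\|_U$.

We shall need a logarithmic cutoff. Fix a smooth nondecreasing function $\zeta$ with $\zeta=0$ on $(-\infty,1]$ and $\zeta=1$ on $[2,\infty)$. Define $g$ on $[0,\frac12]$ by
$$g(0)=0,\qquad Ug'=c_\delta\,\zeta(t/\delta)\big(1-\zeta(8t)\big),$$
where $c_\delta\simeq\ell^{-1}$ is chosen so that $g(\frac12)=1$. Define $g$ on $[\frac12,1]$ in the same way, starting from $t=1$. With $\varrho=\min\{t,1-t\}$, we have $g=0$ for $\varrho\le\delta$, and
$$0\le1-g\lesssim\frac{|\log\varrho|}{\ell},\qquad|Ug'|\lesssim\frac1\ell,\qquad|(Ug')'|\lesssim\frac{1+\delta^{-1}\mathbf 1_{\{\varrho<2\delta\}}}{\ell}.\tag{4.2}$$
It follows that
$$\|g'\|_U^2\lesssim\ell^{-1},\qquad\delta\|g'\|^2+\varepsilon\|g''\|^2\lesssim\ell^{-2}.\tag{4.3}$$

Let $D$ be the set of functions in $C^\infty(\bar R)$ that vanish for $s=0,1$ and near $t=0,1$. Truncation, multiplication by $g$ and mollification show that $C_c^\infty(0,1)$ is dense in $H^1_U(0,1)$. Expanding in $\sin(j\pi s)$, we conclude that $D$ is dense in $Z$ and in $Z_1$. In particular, these spaces retain no boundary condition on the walls.

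### 4.2. Standing modes

The space of *standing modes* is
$$\mathcal N=\Big\{\psi\in Z:\ \int U\,v[\psi]\cdot\partial_sv[\chi]=0\quad\forall\chi\in D\Big\}.$$
By density, the identity extends to all $\chi\in Z_1$. Given a stream function $\psi$, we write $y=v[\psi]=a\tau+b\nu$.

**Lemma 4.1 (regularity).** *The space $\mathcal N$ has finite dimension. Every $\psi\in\mathcal N$ satisfies $\psi_s\in Z$,*
$$\int Uy_s\cdot v[\chi]=0\qquad\forall\chi\in Z,\tag{4.4}$$
*and*
$$\|\psi\|_{H^2_U}+\|\psi_{ss}\|_{H^1_U}+\|\psi\|_{W^{1,\infty}_t(H^1_s)}\lesssim\|\psi\|_{H^1_U}.\tag{4.5}$$
*Moreover, there is $P\in H^1_{\rm loc}((0,1)_t;H^1_s)$ such that $\|P(\cdot,t)\|_{H^1_s}\to0$ as $t\to0$ and*
$$a_s-kb=-h_2P_s,\qquad(UP)_t=-U\,\frac{b_s+ka}{h_1}.\tag{4.6}$$

*Proof.* Let $\|\psi\|_{H^1_U}=1$. We proceed in four steps.

*Step 1: a difference quotient estimate.* Extend $h_1$ and $h_2$ evenly in $s$ to the cylinder $\mathcal C=(\mathbb R/2\mathbb Z)\times(0,1)$. The extensions are Lipschitz. Let
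$$\mathfrak a(w,\chi)=\int_{\mathcal C}U\big(h_1^{-2}w_s\chi_s+h_2^{-2}w_t\chi_t\big).$$
Even and odd functions are $\mathfrak a$-orthogonal. Suppose that $w\in H_U^1(\mathcal C)$ satisfies $|\mathfrak a(w,\chi_s)|\le C_0\|\nabla\chi\|_U$ whenever $\chi,\chi_s\in H^1_U(\mathcal C)$. Then
$$\|\nabla w_s\|_U\lesssim C_0+\|\nabla w\|_U .\tag{4.7}$$
Indeed, let $\partial^h$ be the difference quotient in $s$, and take $\chi=h^{-1}\int_{s-h}^s\partial^hw$. Then $\chi_s=\partial^{-h}\partial^hw$ and $\|\nabla\chi\|_U\le\|\nabla\partial^hw\|_U$. Summation by parts gives
$$-\mathfrak a(w,\chi_s)\ge C^{-1}\|\nabla\partial^hw\|_U^2-C\|\nabla w\|_U\|\nabla\partial^hw\|_U,$$
and (4.7) follows as $h\to0$.

*Step 2: derivatives in $s$.* We have $\partial_sv[\chi]=v[\chi_s]+B_0\nabla\chi$ with a smooth matrix $B_0$. Hence the even extension of $\psi$ satisfies the hypothesis of Step 1: only the odd part of $\chi$ contributes, and its restriction to $R$ lies in $Z_1$. Thus $\psi_s\in H^1_U(\mathcal C)$. Since $\psi_s$ is odd, it belongs to $Z$. Consequently $\nabla\psi$ vanishes for $s=0,1$, and integration by parts and density give (4.4).

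Equation (4.4) has the form
$$\int Uv[\psi_s]\cdot v[\chi]=\int UF\cdot\nabla\chi,$$
where $F=B_1\nabla\psi$ with a smooth matrix $B_1$. Extend $F_1$ evenly and $F_2$ oddly. The identity then holds on $\mathcal C$, with $\mathfrak a(\psi_s,\chi)$ on the left, for all $\chi\in H_U^1(\mathcal C)$. Since $F$ vanishes for $s=0,1$, we have $F_s\in L^2_U(\mathcal C)$. Step 1 therefore applies to $w=\psi_s$ and gives $\|\psi_{ss}\|_{H^1_U}\lesssim1$.

*Step 3: the pressure.* Let $A=(a_s-kb)/h_2$ and $B=(b_s+ka)/h_1$. By Step 2, $A$, $B$ and $B_s$ lie in $L_U^2$, and (4.4) reads $\int U(A\chi_t+B_s\chi)=0$. Define
$$P(s,t)=-\frac1{U(t)}\int_0^tU(r)B(s,r)\,dr .$$
Testing with $\chi=\int_t^1\phi(s,r)\,dr$, where $\phi\in C_c^\infty(R)$, gives $A=-P_s$. This proves (4.6).

For $t\le\frac12$, the Cauchy–Schwarz and Hardy inequalities yield
$$\|P(\cdot,t)\|_{H^1_s}^2\lesssim\int_0^tU\|B\|_{H^1_s}^2\,dr,\qquad\int_0^{1/2}\|P\|^2_{H^1_s}\,\frac{dt}t\lesssim1 .$$
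In particular, $P(\cdot,t)\to0$ in $H^1_s$. Also, $P_{st}=-B_s-(U'/U)P_s$ is bounded in $L^2_U$ on $\{t<\frac12\}$.

*Step 4: behavior at the walls.* Let $t\le\frac12$. We have
$$a=\int_0^s(kb-h_2P_s),\qquad\psi_{st}=(h_2a)_s .\tag{4.8}$$
Thus $\|\psi_{st}(\cdot,t)\|\lesssim1+\|\psi_s(\cdot,t)\|$. Since $\psi_s\in H^1_U$, we also have $\|\psi_s(\cdot,t)\|\lesssim|\log t|^{1/2}$, which is integrable. It follows that $\|\psi_s(\cdot,t)\|$ is bounded, and then so is $\|\psi_{st}(\cdot,t)\|$. Differentiating the first identity in (4.8) in $t$ bounds $a_t$, and hence $\psi_{tt}$, in $L^2_U$.

The wall $t=1$ is treated symmetrically, which proves (4.5). Since $H^2_U$ is compactly embedded in $H^1_U$, the closed subspace $\mathcal N$ has finite dimension. ∎

We now show that a standing mode is determined by its trace on one wall. The argument adapts the logarithmic convexity method of Agmon and Nirenberg [2], with the cross-stream variable in the role of time.

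**Lemma 4.2 (unique continuation).** *If $\psi\in\mathcal N$ and $\psi(\cdot,0)=0$, then $\psi=0$.*

*Proof.* In this proof, norms and inner products refer to $s\in(0,1)$. Let
$$W=(W_1,W_2)=(\psi_s/h_2,\ h_1P),\qquad\lambda=h_2/h_1 .$$
By Lemma 4.1, $W\in H^1_{\rm loc}((0,1);H_0^1\times H^1)$ and $\|W(t)\|\to0$ as $t\to0$.

Suppose that $W(t_1)\ne0$ for some $t_1\in(0,1)$. Let $(t_0,t_1]$, with $t_0\ge0$, be the largest interval of this form on which $W\neq0$. Then $\|W(t)\|\to0$ as $t\downarrow t_0$. We derive a contradiction in three steps; the constants may depend on $t_1$.

*Step 1: an evolution equation.* The function $U'/U-1/t$ is bounded on $(0,t_1]$, and $b=-\lambda W_1$. Hence (4.6) and (4.8) give
$$W_t=\mathcal AW+\rho,\qquad\mathcal AW=\Big(-\lambda\,\partial_sW_2,\ \ \partial_s(\lambda W_1)-\frac{W_2}t\Big),\qquad|\rho|\lesssim|W|+|a| .$$
The operator $\mathcal A(t)$ is symmetric on $H^1_0\times H^1$. Integration by parts in (4.8) gives $\|a\|\lesssim\|b\|+\|P\|_{L^\infty}$. Therefore
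$$\|\rho\|^2\lesssim\|W\|\|W\|_{H^1},\qquad(\mathcal A_tW,W)\ge\frac{\|W_2\|^2}{t^2}-C\|W\|\|W\|_{H^1}.\tag{4.9}$$

*Step 2: a differential inequality.* Define $N$ and $\Theta\ge0$ by
$$N=\frac{(\mathcal AW,W)}{\|W\|^2},\qquad\Theta^2=\frac{\|(\mathcal A-N)W\|^2+t^{-2}\|W_2\|^2}{\|W\|^2}.$$
The form of $\mathcal A$ implies $\|W\|_{H^1}\lesssim(1+|N|+\Theta)\|W\|$. Since $(\mathcal A-N)W$ is orthogonal to $W$,
$$N'\|W\|^2=(\mathcal A_tW,W)+2\|(\mathcal A-N)W\|^2+2((\mathcal A-N)W,\rho).$$
Using (4.9) and Young's inequality, we arrive at
$$N'\ge\Theta^2-C(1+|N|+\Theta)\ge\tfrac12\Theta^2-C(1+|N|).\tag{4.10}$$

*Step 3: conclusion.* By (4.10), $(\operatorname{arsinh}N)'\ge-C$. Hence $N$ is bounded above on $(t_0,t_1]$. Also by (4.10),
$$(\arctan N)'\ge\frac{\Theta^2}{2(1+N^2)}-C,$$
so $\Theta/(1+|N|)\in L^2(t_0,t_1)$. Finally,
$$(\log\|W\|)'\le N+C(1+|N|+\Theta)^{1/2}\le N+|N|+C+\frac{C\Theta}{1+|N|}.$$
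The right-hand side is integrable on $(t_0,t_1)$. Thus $\|W\|$ stays away from zero as $t\downarrow t_0$, a contradiction.

We conclude that $\psi_s=0$, and hence $\psi=0$. ∎

### 4.3. The limit of vanishing viscosity

**Lemma 4.3 (compactness).** *Let $\varepsilon_n\to0$, and let $y_n=v[\psi_n]\in V_0$ satisfy $|||y_n|||=1$ and $\sigma(y_n)\to0$, where the norms are taken with $\varepsilon=\varepsilon_n$. Then a subsequence of $\psi_n$ converges weakly in $H^1_U$ to some $\psi\in\mathcal N\setminus\{0\}$. If in addition $\ell_n\sigma(y_n)\to0$, then $\psi(\cdot,0)=0$.*

*Proof.* A subsequence converges to some $\psi\in Z$, weakly in $H^1_U$ and strongly in $L^2_U$. We proceed in three steps, and omit the index on $\varepsilon$, $\delta$, $\ell$, $a$ and $b$.

*Step 1: the limit is not zero.* The field $v=v[-s\psi_n]=-sy_n+\psi_n\nu/h_1$ satisfies $|||v|||\lesssim1$. Integration by parts gives
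$$\int U\,\partial_sy_n\cdot v=\tfrac12\|y_n\|_U^2+\|b\|_U^2-\int U\psi_n\,y_n\cdot\partial_s(\nu/h_1).$$
Together with (2.4), this yields $1\lesssim\sigma(y_n)+\|\psi_n\|_U$. Hence $\psi\ne0$.

*Step 2: the limit is a standing mode.* We use a corrector of width $\varepsilon$, following Kato [9]. For $\chi\in D$, let $\chi^\varepsilon=\zeta(s/\varepsilon)\zeta((1-s)/\varepsilon)\chi$. Since $\chi$ vanishes for $s=0,1$, we have $|||v[\chi^\varepsilon]|||\lesssim1$ and $\|\nabla(\chi-\chi^\varepsilon)\|\lesssim\sqrt\varepsilon$. Therefore
$$\Big|\int Uy_n\cdot\partial_sv[\chi]\Big|=\Big|\int U\,\partial_sy_n\cdot v[\chi]\Big|\lesssim\sigma(y_n)+\sqrt\varepsilon\|\nabla y_n\|\to0 .$$
Thus $\psi\in\mathcal N$.

*Step 3: the wall trace.* Fix $\eta\in C_c^\infty(0,1)$ and $0<r<\frac14$. For $2\delta<r$, set
$$\phi_r(t)=1-\zeta(t/r),\qquad G(t)=-\int_t^1\frac{\phi_r}U,\qquad\chi=\eta(s)\,\zeta(t/\delta)\,G(t).$$
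The function $G$ vanishes for $t\ge2r$, and $|G|\lesssim|\log t|$.

For $t<2\delta$ we have $|\nabla\chi|+|\nabla\chi_s|\lesssim\ell/\delta$ and $|D^2\chi|\lesssim\ell/\delta^2$. For $t>2\delta$ we have $|\nabla\chi|\lesssim t^{-1}$ and $|D^2\chi|\lesssim t^{-2}$. By (4.1), $|||v[\chi]|||\lesssim\ell$, and so
$$\Big|\int Uy_n\cdot\partial_sv[\chi]\Big|\lesssim\ell\sigma(y_n).\tag{4.11}$$
By (2.3),
$$\int_{\{t<2\delta\}}|y_n|\lesssim\delta^{3/2}\|\nabla y_n\|\lesssim\sigma(y_n).\tag{4.12}$$
The strip $\{t<2\delta\}$ therefore contributes $O(\ell\sigma(y_n))$ to (4.11). For $t>2\delta$,
$$Uy_n\cdot\partial_sv[\chi]=\phi_r\big(\mu_1\partial_t\psi_n-\mu_2\partial_s\psi_n\big)+O(U|G||y_n|),$$
where
$$\mu_1=h_2^{-1}\partial_s(\eta/h_2),\qquad\mu_2=k\eta/(h_1h_2).\tag{4.13}$$

By (4.12), the first term may be integrated over all of $R$ at a cost $O(\sigma(y_n))$. We integrate it by parts, and use $\|G\|_U\lesssim r^{1/2}$ and $\int_{\{t<2r\}}|\psi_n|\lesssim r^{1/2}$. This gives
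$$\Big|\int\phi_r'\,\mu_1\psi_n\Big|\lesssim\ell\sigma(y_n)+r^{1/2}.$$

Assume now that $\ell\sigma(y_n)\to0$. Letting $n\to\infty$ and then $r\to0$, and using (4.5), we obtain $\int_0^1\psi(s,0)\mu_1(s,0)\,ds=0$. Since $\eta$ is arbitrary, $\psi(\cdot,0)/h_2(\cdot,0)$ is constant. The constant is zero, because $\psi(\cdot,0)\in H_0^1(0,1)$. ∎

Conversely, a standing mode can be adapted to the no-slip condition at a cost of order $\ell^{-1}$.

**Lemma 4.4 (wall layer).** *If $\psi\in\mathcal N$, then $z=v[g\psi]$ belongs to $V_0$, and*
$$\sigma(z)+\delta^{1/2}\|z\|\lesssim\ell^{-1}\|\psi\|_U .$$

*Proof.* Let $\|\psi\|_U=1$. Since $\mathcal N$ has finite dimension, all norms in (4.5) are bounded. By Lemma 4.1, $g\psi\in H^2_0(R)$. From (4.3) and (4.5) we obtain
$$\varepsilon\|D^2(g\psi)\|^2+\delta\|\nabla(g\psi)\|^2\lesssim\delta^2\|D^2\psi\|_U^2+\delta+\delta\|g'\|^2+\varepsilon\|g''\|^2\lesssim\ell^{-2}.$$

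It remains to bound the convective term. With $y=v[\psi]$, we have $z=gy+g'\psi\tau/h_2$. Define $\mu_1$ and $\mu_2$ by (4.13), with $\psi$ in place of $\eta$. For $\chi\in H^2_0(R)$, (4.4) and integration by parts give
$$\int Uz_s\cdot v[\chi]=\int U(g-1)y_s\cdot v[\chi]-\int Ug'(\partial_t\mu_1-\partial_s\mu_2)\chi-\int(Ug')'\mu_1\chi .$$

By (4.5) and the embedding $H_U^1\subset L^2$, the functions $y_s$, $\partial_t\mu_1$ and $\partial_s\mu_2$ are bounded in $L^2(R)$. In addition, $\mu_1$ is bounded in $L^\infty_t(L^2_s)$. By (4.2), the right-hand side is therefore at most a constant times
$$\ell^{-1}\Big(\|\nabla\chi\|_U+\|\chi\|+\sup_{\varrho(t)<2\delta}\|\chi(\cdot,t)\|_{L^2_s}\Big).$$
Here $\|\chi\|\lesssim\|\nabla\chi\|_U$. The supremum is bounded by $C\delta^{3/2}\|\chi_{tt}\|$, since $\chi=\chi_t=0$ on the walls. The assertion follows from (4.1). ∎

### 4.4. Stability analysis

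*Proof of Proposition 3.2 under Assumption 1.* We proceed in three steps.

*Step 1.* Suppose that the first inequality in (3.3) fails. Then there are $\varepsilon_n\to0$ and $y_n\in V_0$ with $|||y_n|||=1$ and $\ell_n\sigma(y_n)\to0$. Lemma 4.3 produces a nonzero standing mode that vanishes for $t=0$. This contradicts Lemma 4.2.

*Step 2.* The first assertion of Lemma 4.3 shows in the same way that
$$|||v[\psi]|||\lesssim\sigma(v[\psi])\qquad\text{if }\psi\in H^2_0(R)\text{ is orthogonal to }\mathcal N\text{ in }L^2_U .\tag{4.14}$$
This settles the case $\mathcal N=\{0\}$.

*Step 3.* Let $y=v[\psi]\in V_0$. As $\varepsilon\to0$, the form $\int Ug\,\phi\,\tilde\phi$ on the finite-dimensional space $\mathcal N$ converges to the inner product of $L^2_U$. Hence there is $\psi_0\in\mathcal N$ such that $\psi-g\psi_0$ is orthogonal to $\mathcal N$. By Step 1,
$$\|\psi_0\|_U\lesssim\|\psi\|_U\lesssim|||y|||\lesssim\ell\sigma(y).$$
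Write $y=v[g\psi_0]+y^\perp$. Lemma 4.4 gives
$$\sigma(v[g\psi_0])+\delta^{1/2}\|v[g\psi_0]\|\lesssim\sigma(y).$$
Consequently $\sigma(y^\perp)\lesssim\sigma(y)$, and (4.14) yields
$$\delta^{1/2}\|y^\perp\|\le|||y^\perp|||\lesssim\sigma(y).\tag{4.15}$$
The last two displays prove the second inequality in (3.3). ∎

**Corollary 4.5 (logarithmic loss).** *Under Assumption 1, $M_\varepsilon\gtrsim\ell$ if $\mathcal N\ne\{0\}$, and $M_\varepsilon\simeq\ell^2$ if $\dim\mathcal N=1$.*

*Proof.* Fix $\psi\in\mathcal N\setminus\{0\}$ and let $z=v[g\psi]$. Then $\sigma(z)\lesssim\ell^{-1}$ and $|||z|||\gtrsim\|g\psi_s\|_U\gtrsim1$. By the Hahn–Banach theorem, $z=Sf$ for some $f$ with $|||f|||_*\le\sigma(z)$. This proves the first claim.

Now let $\dim\mathcal N=1$, and choose $f$ with $|||f|||_*=1$ and $\langle f,z\rangle=|||z|||$. Decompose $Sf=\beta z+y^\perp$ as in Step 3 above. Then $|\beta|\lesssim M_\varepsilon$, while (4.15) and (3.4) give $|||y^\perp|||\lesssim M_\varepsilon^{1/2}$. The convective form is skew-symmetric, so
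$$1\lesssim\langle f,z\rangle=\beta\varepsilon\|\nabla z\|^2+\varepsilon(\nabla y^\perp,\nabla z)-((c\cdot\nabla)z,y^\perp)\lesssim\frac{M_\varepsilon}{\ell^2}+\frac{M_\varepsilon^{1/2}}{\ell},$$
where the products are taken on $\Omega$. Hence $M_\varepsilon\gtrsim\ell^2$. ∎

## 5. Finite element discretization

The solution of (1.1)–(1.3) is characterized by
$$\bar y=S(f+\bar u),\qquad\bar w=S^*(\bar y-y_\Omega),\qquad\bar u=\Pi(-\bar w/\vartheta),$$
where $\Pi$ is the pointwise projection onto $[u_a,u_b]$; see [3, section 3].

Assume that $\Omega$ or $R$ is a polytope. Let $\mathcal T$ be a conforming, shape regular simplicial mesh of $\Omega$, or the image under $X$ of such a mesh of $R$. In the latter case, polynomials are understood in the variables $(s,t)$. For $K\in\mathcal T$, let $h_K$ be its diameter and $\Omega_K$ the patch of elements that share a vertex with it.

Let $y_{\mathcal T},w_{\mathcal T}\in V$ and $p_{\mathcal T},q_{\mathcal T}\in L^2_0(\Omega)$ be piecewise polynomials of fixed degree, and let $u_{\mathcal T}$ satisfy (1.3). We require that
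$$\begin{aligned}\varepsilon(\nabla y_{\mathcal T},\nabla\xi)+((c\cdot\nabla)y_{\mathcal T},\xi)-(p_{\mathcal T},\nabla\cdot\xi)+\mathcal S^y(\xi)&=(f+u_{\mathcal T},\xi),\\ \varepsilon(\nabla w_{\mathcal T},\nabla\xi)-((c\cdot\nabla)w_{\mathcal T},\xi)+(q_{\mathcal T},\nabla\cdot\xi)+\mathcal S^w(\xi)&=(y_{\mathcal T}-y_\Omega,\xi)\end{aligned}\tag{5.1}$$
for all piecewise linear $\xi\in V$. The remaining discrete equations play no role. The stabilization terms $\mathcal S^y$ and $\mathcal S^w$ may be unrelated.

The element residuals are
$$\begin{aligned}r^y&=f+u_{\mathcal T}+\varepsilon\Delta y_{\mathcal T}-(c\cdot\nabla)y_{\mathcal T}-\nabla p_{\mathcal T},\\ r^w&=y_{\mathcal T}-y_\Omega+\varepsilon\Delta w_{\mathcal T}+(c\cdot\nabla)w_{\mathcal T}+\nabla q_{\mathcal T}.\end{aligned}$$
On interior faces, $j^y$ and $j^w$ denote the jumps of $p_{\mathcal T}n-\varepsilon\partial_ny_{\mathcal T}$ and $-q_{\mathcal T}n-\varepsilon\partial_nw_{\mathcal T}$.

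**Assumption 3.** For $\varsigma\in\{y,w\}$ and all piecewise linear $\xi\in V$,
$$|\mathcal S^\varsigma(\xi)|\lesssim\sum_Kh_K\|r^\varsigma\|_K\|\nabla\xi\|_K .$$

This covers Galerkin methods and streamline diffusion methods with parameters $\tau_K\lesssim h_K$, including the scheme of [3, section 6] with $\kappa=0$.

We comment on the estimators in the literature. For scalar equations, Verfürth [12] obtained robustness by adding the dual norm of the convective derivative to the energy norm; see [11] for further stabilizations. For the Oseen equations, Afzal, Ahmed and John [1] estimate the error in the norm used for the a priori analysis of a stabilized method. We borrow the form of the indicators and of the norm from [12]. There, the $L^2$ part of the norm is weighted by the reaction coefficient and disappears with it. Theorem 3.1 allows us to use $m$ instead.

## 6. A posteriori error analysis

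Set
$$m_K=\inf_{\Omega_K}m,\qquad\alpha_K=\min\{h_K\varepsilon^{-1/2},m_K^{-1/2}\},\qquad\tilde u=\Pi(-w_{\mathcal T}/\vartheta).$$
For $\varsigma\in\{y,w\}$, define $\eta_\varsigma^2=\sum_K\eta_{\varsigma,K}^2$, where
$$\eta_{\varsigma,K}^2=\alpha_K^2\|r^\varsigma\|_K^2+\varepsilon^{-1/2}\alpha_K\|j^\varsigma\|^2_{\partial K\cap\Omega}+\|\nabla\cdot\varsigma_{\mathcal T}\|_K^2 .$$
Define also $\eta_u=\|m^{-1/2}(\tilde u-u_{\mathcal T})\|$.

As in [3], let $\hat y=S(f+u_{\mathcal T})$ and $\hat w=S^*(y_{\mathcal T}-y_\Omega)$. Their pressures $\hat p,\hat q\in L^2_0(\Omega)$ have the signs used in (5.1). The errors $\mathbf e_y=(\hat y-y_{\mathcal T},\hat p-p_{\mathcal T})$ and $\mathbf e_w=(\hat w-w_{\mathcal T},\hat q-q_{\mathcal T})$ are measured on a subdomain $O$ by
$$\|(v,q)\|_{\sharp,O}^2=|||v|||_O^2+\|q\|_O^2+\|\nabla\cdot v\|_O^2+|||(c\cdot\nabla)v+\nabla q|||_{*,O}^2 ,$$
where the dual norm is taken over $H_0^1(O)^d$. This norm controls $\||c|^{1/2}v\|_O$ and $\|q\|_O$ with no factor of $\varepsilon$.

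### 6.1. Reliability analysis

**Theorem 6.1 (global reliability).** *Let Assumption 1 or 2 hold, together with Assumption 3. Then*
$$\|\mathbf e_y\|_{\sharp,\Omega}\lesssim M_\varepsilon\eta_y,\qquad\|\mathbf e_w\|_{\sharp,\Omega}\lesssim M_\varepsilon\eta_w,\tag{6.1}$$
*and*
$$\|\bar u-u_{\mathcal T}\|+\|\bar y-y_{\mathcal T}\|\lesssim M_\varepsilon^{1/2}\varepsilon^{-1/6}(\eta_y+\eta_w+\eta_u).\tag{6.2}$$
*Here $M_\varepsilon\lesssim\ell^2$, and $M_\varepsilon\lesssim1$ in the cases listed in Theorem 3.1.*

*Proof.* We proceed in three steps.

*Step 1: the residual.* Write $\mathbf e_y=(v,q)$, and let $\mathcal R=-\varepsilon\Delta v+(c\cdot\nabla)v+\nabla q\in V'$. Elementwise integration by parts represents $\mathcal R$ through $r^y$ and $j^y$.

The Clément interpolant $I\xi\in V$ of $\xi\in V$ satisfies
$$\|\xi-I\xi\|_K+h_K\|\nabla I\xi\|_K\lesssim\min\{h_K\|\nabla\xi\|_{\Omega_K},\|\xi\|_{\Omega_K}\}\le\alpha_K|||\xi|||_{\Omega_K}.$$
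The multiplicative trace inequality then gives $\|\xi-I\xi\|_{\partial K}^2\lesssim\varepsilon^{-1/2}\alpha_K|||\xi|||_{\Omega_K}^2$. By (5.1),
$$\langle\mathcal R,\xi\rangle=\langle\mathcal R,\xi-I\xi\rangle+\mathcal S^y(I\xi).$$
In view of Assumption 3, we conclude that $|||\mathcal R|||_*\lesssim\eta_y$.

*Step 2: the state and adjoint errors.* By (2.5), there is $z\in V$ with $\nabla\cdot z=\nabla\cdot v$ and $\|\nabla z\|\lesssim\eta_y$. Then
$$v-z=S\big(\mathcal R+\varepsilon\Delta z-(c\cdot\nabla)z\big).$$
Since $|c|^2\lesssim m$, the argument of $S$ has dual norm at most $C\eta_y$. Theorem 3.1 gives
$$|||v|||\lesssim M_\varepsilon\eta_y,\qquad\|v\|\lesssim M_\varepsilon^{1/2}\varepsilon^{-1/6}\eta_y .\tag{6.3}$$

For the pressure, we use (2.5) and the identity
$$(q,\nabla\cdot\xi)=\varepsilon(\nabla v,\nabla\xi)-(v,(c\cdot\nabla)\xi)-\langle\mathcal R,\xi\rangle .$$
They yield $\|q\|\lesssim|||v|||+\eta_y$. Since $(c\cdot\nabla)v+\nabla q=\mathcal R+\varepsilon\Delta v$, the dual norm of this term obeys the same bound. This proves the first estimate in (6.1). The second estimate, and the analogue of (6.3) for $\hat w-w_{\mathcal T}$, are proved in the same way.

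*Step 3: the control error.* We use the monotonicity argument of [3, 10]. Let $\tilde y=S(f+\tilde u)$. The variational inequalities that characterize $\bar u$ and $\tilde u$ give
$$\vartheta\|\bar u-\tilde u\|^2\le(\bar w-w_{\mathcal T},\tilde u-\bar u)=(\bar y-y_{\mathcal T},\tilde y-\bar y)+(\hat w-w_{\mathcal T},\tilde u-\bar u).$$
We write $\tilde y-\bar y=(\tilde y-y_{\mathcal T})-(\bar y-y_{\mathcal T})$ and apply Young's inequality to obtain
$$\vartheta\|\bar u-\tilde u\|^2+\|\bar y-y_{\mathcal T}\|^2\le\|\tilde y-y_{\mathcal T}\|^2+\vartheta^{-1}\|\hat w-w_{\mathcal T}\|^2 .$$
Now $\tilde y-y_{\mathcal T}=v+S(\tilde u-u_{\mathcal T})$, and $|||\tilde u-u_{\mathcal T}|||_*+\|\tilde u-u_{\mathcal T}\|\lesssim\eta_u$. Hence (6.2) follows from (6.3), its adjoint analogue, and (3.2). ∎

Estimate (6.2) is not uniform in $\varepsilon$. Since $\eta_u\le\varepsilon^{-1/6}\|\tilde u-u_{\mathcal T}\|$, it multiplies the control indicator of [3] by at most $C\ell\varepsilon^{-1/3}$, in place of $C\varepsilon^{-2}$.

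### 6.2. Efficiency analysis

Let $\bar r^\varsigma$ and $\bar j^\varsigma$ be piecewise polynomial approximations of $r^\varsigma$ and $j^\varsigma$ of fixed degree, and set
$$\operatorname{osc}_{\varsigma,K}^2=\alpha_K^2\|r^\varsigma-\bar r^\varsigma\|_{\Omega_K}^2+\varepsilon^{-1/2}\alpha_K\|j^\varsigma-\bar j^\varsigma\|^2_{\partial K\cap\Omega}.$$

**Theorem 6.2 (local efficiency).** *If $h_K\lesssim m_K$, then, for $\varsigma\in\{y,w\}$,*
$$\eta_{\varsigma,K}\lesssim\|\mathbf e_\varsigma\|_{\sharp,\Omega_K}+\operatorname{osc}_{\varsigma,K}.$$

*Proof.* We treat $\varsigma=y$ and omit the superscript. Since $\nabla m$ is bounded, we have $m\simeq m_K$ on $\Omega_K$. We use the bubble functions of [12].

For an element $K'\subset\Omega_K$, let $\xi$ be the product of $\bar r$ and the element bubble. Then
$$\|\bar r\|_{K'}^2\lesssim(\bar r,\xi),\qquad\|\xi\|+\alpha_K|||\xi|||\lesssim\|\bar r\|_{K'}.$$
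For an interior face $F$ of $K$, let $\xi$ be the product of an extension of $\bar j$ and the face bubble squeezed to the width $\sqrt\varepsilon\alpha_K\le h_K$. Then
$$\|\bar j\|_F^2\lesssim(\bar j,\xi)_F,\qquad\|\xi\|+\alpha_K|||\xi|||\lesssim\varepsilon^{1/4}\alpha_K^{1/2}\|\bar j\|_F .$$

Testing $\mathcal R$ with these functions bounds the first two terms of $\eta_{y,K}$ by $|||\mathcal R|||_{*,\Omega_K}+\operatorname{osc}_{y,K}$. It remains to note that $|||\mathcal R|||_{*,\Omega_K}\lesssim\|\mathbf e_y\|_{\sharp,\Omega_K}$ and $\nabla\cdot\hat y=0$. ∎

The condition $h_K\lesssim m_K$ asks for elements of size $O(\varepsilon^{1/3})$ at the wall. It does not require the outflow layers to be resolved, and it allows unbounded mesh Péclet numbers.

## 7. A particular example

Consider a circular bend of angle $0<\theta_0\le2\pi$:
$$X(s,t)=r(\cos\theta,\sin\theta),\qquad r=1+t,\quad\theta=\theta_0s .$$
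Let $U$ be any profile allowed by Assumption 1. For $\theta_0=2\pi$, the domain is an annulus with a radial slit, whose two sides are the inlet and the outlet.

**Proposition 7.1 (circular bend).** *If $\theta_0<2\pi$, then $M_\varepsilon\simeq1$. If $\theta_0=2\pi$, then $M_\varepsilon\simeq\ell^2$. In both cases $\Lambda_\varepsilon\simeq\varepsilon^{-1/3}$.*

*Proof.* Here $h_1=\theta_0r$, $h_2=1$ and $k=-\theta_0$. For $\psi\in\mathcal N$, the equations (4.6) and the divergence constraint become
$$a_\theta+b=-P_\theta,\qquad(UP)_t=-\frac Ur(b_\theta-a),\qquad a_\theta+(rb)_t=0 .$$
Thus $P_\theta=rb_t$, and eliminating $a$ and $P$ gives
$$(Ur^2b_t)_t+U(b_{\theta\theta}+b)=0 .$$

Expand $b=\sum_{j\ge1}b_j(t)\sin(j\pi s)$. Since $C_c^\infty(0,1)$ is dense in $H^1_U(0,1)$, we obtain
$$\int_0^1U\Big(r^2|b_j'|^2+\big((j\pi/\theta_0)^2-1\big)b_j^2\Big)\,dt=0 .$$
Hence $b_j=0$ for $j\ge2$, except that $b_2$ may be a nonzero constant when $\theta_0=2\pi$. Since $\psi$ vanishes at both ends, we have $\int_0^1b\,ds=0$, which forces $b_1=0$. Therefore $\mathcal N=\{0\}$ if $\theta_0<2\pi$, and $\dim\mathcal N\le1$ if $\theta_0=2\pi$.

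For $\theta_0=2\pi$, take $\psi=r(1-\cos\theta)$. Then $y=(1-\cos\theta)\tau-\sin\theta\,\nu$ vanishes at both ends, and $y_s=-2\pi\nu$. Consequently
$$\int Uy_s\cdot v[\chi]=\int\frac Ur\,\chi_s=0\qquad\forall\chi\in D,$$
so $\psi\in\mathcal N$. The assertions follow from Theorem 3.1 and Corollary 4.5. ∎
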